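# A Short Proof of Existence and Relaxation for Finite-Dimensional Control Problems with a Maximal Monotone Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence theorem and the relaxation theorem of Papageorgiou and Papalini for control systems in $\mathbb R^N$ governed by a maximal monotone operator with closed domain and locally bounded minimal section. The control sets are compact and the vector field has linear growth. Under a convexity hypothesis, with feedback allowed and a lower semicontinuous cost, a problem of finite value has an optimal pair. Without convexity, for open loop systems with a vector field Lipschitz in the state and a continuous cost, four relaxed problems are equivalent and admissible. Both results come from one limit argument, which applies Carathéodory's theorem at each fixed time. The second also uses an explicit switching formula. Two slips in the printed formulation of the fourth relaxation are corrected.

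**Keywords:** *Maximal monotone operator, optimal pair, admissible relaxation, Carathéodory's theorem, Young measure, Γ-regularization*

**AMS subject classification:** 49J24, 49J40, 49J45

## 1. Introduction

This paper is concerned with integral costs minimized along the solutions of $-\dot x\in A(x)+f(t,x,u)$, where $A$ is maximal monotone and its domain may be a proper subset of $\mathbb R^N$. Papageorgiou and Papalini [11] obtained two main results on this problem. Their Theorem 1 gives an optimal pair under a convexity hypothesis. Their Theorem 17, with the theorems leading to it, compares four relaxations of the non-convex problem. These are based on Young measures, convexified dynamics, mixtures of $N+1$ controls, and Γ-regularization. The four are equivalent and *admissible*: the relaxed states form the closure of the original ones, and each relaxed problem attains the original infimum.

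The proofs in [11] rely on compactness theorems for differential inclusions, Olech's semicontinuity theorem, the weak\* topology of Young measures, a density theorem for extreme selections, and Buttazzo's auxiliary variable and integral representation theorems [4]. The closest later work that we know is that of Papageorgiou, Rădulescu and Repovš [12]. It treats two relaxations for dynamics affine in the control, and it uses in addition continuous selections and the Leray–Schauder alternative. Its hypotheses are different and allow feedback in the relaxation, which we do not.

We prove both results of [11] (Theorems 3 and 9 below) without any of these tools. There are two steps:

- (a) A sequence of admissible pairs with convergent costs has a subsequence whose limit mixes finitely many controls and costs no more than the limit of the costs (Proposition 2).
- (b) For open loop systems with Lipschitz dynamics and continuous cost, rapid switching reproduces any mixture together with its cost (Proposition 6).

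Existence follows from (a) alone. For relaxation, (a) and (b) are exactly the two inequalities that identify the Γ-regularization, so the fourth method needs no separate theory. It also needs neither the product form of $f$ nor the Lipschitz and coercivity conditions on the cost assumed in [11]. Apart from textbook analysis, we quote only the measurable projection and selection theorems and the solvability of $-\dot x\in A(x)+h(t)$. The printed formulation of the fourth method requires two corrections, explained in Remark 3.

The individual devices are classical, and our contribution is their arrangement. Applying Mazur's weights to the costs and then using Fatou's lemma is the lower closure method of Berkovitz [2] (see also Cesari [6]). Related pointwise arguments occur in the work of Artstein [1] and Page [10] on Fatou's lemma in several dimensions. Rapid switching goes back to Gamkrelidze [8] and Warga [14], and the integration by parts in step (b) is in the spirit of Tanaka [13]. Lemma 4 is a variant of the usual description of convex envelopes (see Ekeland and Temam [7]). For ordinary differential equations, the Young measure relaxation was related to the semicontinuous envelope by Mascolo and Migliaccio [9].

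## 2. Mathematical background

Let $T=[0,b]$. Measurability refers to the Lebesgue σ-field on $T$, the Borel σ-field on $\mathbb R^n$, and their products. We write $\rightharpoonup$ for weak convergence in $L^1$, and we set $\inf\emptyset=\min\emptyset=+\infty$ and $0\cdot(+\infty)=0$. The function $i_S$ equals $0$ on $S$ and $+\infty$ elsewhere. Three standard facts will be used.

**(C)** *Carathéodory's theorem.* Each point in the convex hull of a subset of $\mathbb R^n$ is a convex combination of $n+1$ points of that subset.

Hence, if $S$ is compact and $q:S\to\mathbb R^n$ is continuous, then $\operatorname{conv}q(S)$ is compact. By separation, it is the set of all means $q(\mu)=\int q\,d\mu$, where $\mu$ is a probability measure on $S$.

**(S)** *Projection and selection* [5: Theorems III.22 and III.23]. If $G\subset T\times\mathbb R^n$ is measurable, then its projection on $T$ is measurable, and on that projection there is a measurable function $w$ with $(t,w(t))\in G$.

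Hence, if $c:G\to\mathbb R$ is measurable, so is $t\mapsto\inf\{c(t,w):(t,w)\in G\}$. If this infimum is attained for a.a. $t$, it is attained by a measurable function.

**(E)** *Solvability* [3: Theorem 3.4 and Proposition 3.8]. If $A$ is maximal monotone in $\mathbb R^N$, $x_0\in D(A)$ and $h\in L^1(T,\mathbb R^N)$, then exactly one $x\in W^{1,1}(T,\mathbb R^N)$ satisfies $x(0)=x_0$ and $-\dot x\in A(x)+h$ a.e.

A maximal monotone operator has a closed graph and convex values. We denote by $A^0(z)$ the element of least norm in $A(z)$. If $-\dot x\in A(x)+h$ and $-\dot y\in A(y)+\tilde h$, monotonicity gives, a.e. on $T$,

$$\frac12\frac d{dt}\|x-y\|^2\le-\langle h-\tilde h,x-y\rangle,\qquad\text{and hence}\qquad\frac d{dt}\|x-y\|\le\|h-\tilde h\|.\tag{1}$$

## 3. Existence of optimal pairs

We study the problem

$$\left.\begin{aligned}&J(x,u)=\int_0^bL(t,x(t),u(t))\,dt\to\inf=m\\&-\dot x(t)\in A(x(t))+f(t,x(t),u(t))\quad\text{a.e. on }T\\&x(0)=x_0,\quad u(t)\in U(t,x(t))\quad\text{a.e. on }T\end{aligned}\right\}.\tag{2}$$

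A pair $(x,u)\in W^{1,1}(T,\mathbb R^N)\times L^1(T,\mathbb R^d)$ satisfying the constraints is *admissible*, and $x$ is then an *original state*. Put $\operatorname{Gr}U=\{(t,x,u):u\in U(t,x)\}$. All hypotheses are required only for $t$ outside a fixed null set.

**H(A)** $A$ is maximal monotone, $D(A)$ is closed and contains $x_0$, and $A^0$ is bounded on compact subsets of $D(A)$.

**H(U)** The sets $U(t,x)\subset\mathbb R^d$ are non-empty, $\operatorname{Gr}U$ is measurable, $U(t,\cdot)$ has a closed graph, and $\|u\|\le c_1(1+\|x\|)$ on $\operatorname{Gr}U$ for some constant $c_1$.

**H(f)** $f:\operatorname{Gr}U\to\mathbb R^N$ is measurable, is continuous in $(x,u)$, and satisfies $\|f(t,x,u)\|\le a(t)(1+\|x\|)$ with $a\in L^1(T)$.

**H(L)** $L:\operatorname{Gr}U\to\mathbb R\cup\{+\infty\}$ is measurable and is lower semicontinuous in $(x,u)$. For each $R$ there is $\psi_R\in L^1(T)$ with $L(t,x,u)\ge-\psi_R(t)$ whenever $\|x\|\le R$.

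**H$_C$** The sets $Q(t,x)=\{(f(t,x,u),\eta):u\in U(t,x),\ L(t,x,u)\le\eta<+\infty\}$ are convex.

**Remark 1.** The hypotheses of [11: Theorem 1] imply these. There $f$ and the distance from $u$ to $U(t,x)$ are measurable in $t$ and continuous in $(x,u)$, and so they are jointly measurable.

For a probability measure $\mu$ on $U(t,x)$, we write $f(t,x,\mu)$, $L(t,x,\mu)$ and $\bar\mu$ for the $\mu$-means of $f(t,x,\cdot)$, $L(t,x,\cdot)$ and the identity. A *Young measure* is a family $\lambda(t)$ of probability measures on $\mathbb R^d$ such that $t\mapsto\lambda(t)(B)$ is measurable for each Borel set $B$.

Let $x\in W^{1,1}(T,\mathbb R^N)$ with $x(0)=x_0$. We call $(x,\lambda)$ a *relaxed pair* if, for a.a. $t$, the measure $\mu=\lambda(t)$ satisfies

$$\mu\big(U(t,x(t))\big)=1,\qquad-\dot x(t)\in A(x(t))+f(t,x(t),\mu).\tag{3}$$

Its cost is $J(x,\lambda)=\int_0^bL(t,x(t),\lambda(t))\,dt$. Admissible pairs are the case $\lambda(t)=\delta_{u(t)}$.

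A *$K$-point measure* is a probability measure $\mu=\sum_{k=1}^K\gamma_k\delta_{w_k}$. In a $K$-point Young measure, the $\gamma_k$ and $w_k$ are measurable functions of $t$, with $w_k(t)\in U(t,x(t))$. For fixed $x(\cdot)$, the three means above are measurable functions of $(t,\gamma,w)$. Since $A$ has a closed graph, (3) defines a measurable set of such triples. This is how (S) will be applied to $K$-point measures.

**Lemma 1.** *If hypotheses* H(A), H(U), H(f) *hold, then there are $R>0$ and $\rho\in L^1(T)$ such that every original state satisfies $\|x\|\le R$ on $T$ and $\|\dot x\|\le\rho$ a.e.*

**Proof.** A constant $z\in D(A)$ solves $-\dot z\in A(z)-A^0(z)$. So (1) gives

$$\|x(t)-z\|\le\|x(s)-z\|+\int_s^t\big[\|A^0(z)\|+a(\tau)(1+\|x(\tau)\|)\big]\,d\tau\qquad(s\le t).$$

With $s=0$ and $z=x_0$, Gronwall's inequality yields $R$. Thus $x$ stays in the compact set $\{z\in D(A):\|z\|\le R\}$, on which $\|A^0\|\le M$ for some $M$. Taking now $z=x(s)$, we obtain $\rho=M+(1+R)a$. ∎

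The next proposition requires no convexity.

**Proposition 2.** *Let hypotheses* H(A), H(U), H(f), H(L) *hold, and let $(x_n,u_n)$ be admissible pairs with $J(x_n,u_n)\to j\in\mathbb R$. Then there is a relaxed pair $(x,\lambda)$, with $\lambda$ an $(N+d+2)$-point Young measure, such that $J(x,\lambda)\le j$ and, along a subsequence, $x_n\to x$ uniformly and $u_n\rightharpoonup\bar\lambda$.*

**Proof.** By Lemma 1 and H(U), the functions $(\dot x_n,u_n)$ have a common integrable bound. By the Arzelà–Ascoli and Dunford–Pettis theorems, we may assume that $x_n\to x$ uniformly and $(\dot x_n,u_n)\rightharpoonup(\dot x,u)$. Mazur's lemma gives finite convex combinations with

$$\sum_{n\ge i}\theta_{in}(\dot x_n,u_n)\to(\dot x,u)\quad\text{a.e. as }i\to\infty.$$

Put $\ell_n(t)=L(t,x_n(t),u_n(t))\ge-\psi_R(t)$ and $\ell=\liminf_i\sum_n\theta_{in}\ell_n$. By Fatou's lemma, $\int_0^b\ell\,dt\le j$.

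Fix a time $t$ at which all the above a.e. relations and all the constraints hold, and at which $\ell$ and the $\ell_n$ are finite. We suppress $t$ from the notation. Let $K=N+d+2$. By (C) there are convex weights $\gamma_{ik}$ and indices $n(i,k)\ge i$ such that

$$\sum_{n\ge i}\theta_{in}(\dot x_n,u_n,\ell_n)=\sum_{k=1}^K\gamma_{ik}\big(\dot x_{n(i,k)},u_{n(i,k)},\ell_{n(i,k)}\big).$$

Pass to a subsequence of $i$ along which the last coordinate tends to $\ell$ and, by boundedness,

$$\gamma_{ik}\to\gamma_k,\qquad\dot x_{n(i,k)}\to v_k,\qquad u_{n(i,k)}\to w_k\qquad(1\le k\le K).$$

Then $\sum\gamma_kv_k=\dot x$ and $\sum\gamma_kw_k=u$. Since $x_{n(i,k)}\to x$ and the graphs of $U(t,\cdot)$ and $A$ are closed,

$$w_k\in U(t,x),\qquad-v_k\in A(x)+f(t,x,w_k).$$

Moreover, $\gamma_kL(t,x,w_k)\le\liminf_i\gamma_{ik}\ell_{n(i,k)}$. This follows from lower semicontinuity if $\gamma_k>0$, and from $\ell_n\ge-\psi_R$ if $\gamma_k=0$. Now sum over $k$. Because $A(x)$ is convex, the measure $\mu=\sum\gamma_k\delta_{w_k}$ satisfies (3), and also

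$$\bar\mu=u(t),\qquad L(t,x(t),\mu)\le\ell(t).$$

So a $K$-point measure with these properties exists for a.a. $t$. By (S) it can be chosen measurably in $t$, which gives $\lambda$. ∎

**Theorem 3.** *If hypotheses* H(A), H(U), H(f), H(L), H$_C$ *hold and $m<+\infty$, then problem* (2) *has an optimal pair.*

**Proof.** By Lemma 1 and H(L), $m>-\infty$. Apply Proposition 2 to a minimizing sequence. For a.a. $t$, the point $\big(f(t,x(t),\lambda(t)),L(t,x(t),\lambda(t))\big)$ is a finite convex combination of points of $Q(t,x(t))$, so it belongs to that set. By (S) there is a measurable $u(t)\in U(t,x(t))$ with

$$f(t,x(t),u(t))=f(t,x(t),\lambda(t)),\qquad L(t,x(t),u(t))\le L(t,x(t),\lambda(t))\quad\text{a.e.}$$

By H(U), $u$ is bounded. Thus $(x,u)$ is admissible and $J(x,u)\le J(x,\lambda)\le m$. ∎

## 4. Three relaxed problems

We now drop H$_C$ and, as in [11], ask more of the other data.

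**H(U)$_1$** H(U) holds and $U(t,x)=U(t)$ does not depend on $x$.

**H(f)$_1$** H(f) holds and $\|f(t,x,u)-f(t,y,u)\|\le\kappa(t)\|x-y\|$ for $u\in U(t)$, with $\kappa\in L^1(T)$.

**H(L)$_1$** H(L) holds, $L$ is continuous in $(x,u)$, and $|L(t,x,u)|\le\psi_R(t)$ for $\|x\|\le R$ and $u\in U(t)$.

Every measurable selection $u$ of $U$ now generates a state. Indeed, send $y\in C(T,\mathbb R^N)$ to the solution in (E) with $h=f(\cdot,y,u)$. By (1), this map is a contraction with constant $\frac12$ for the norm $\sup_t\exp(-2\int_0^t\kappa)\|y(t)\|$. Selections exist by (S), so $m$ is finite.

Let

$$p(t,x,z)=\inf\{L(t,x,u):u\in U(t),\ -z\in A(x)+f(t,x,u)\},$$

and let $p^{**}$ be its second convex conjugate in $z$. The first three relaxed problems are the following.

- **(R1)** Minimize $J(x,\lambda)$ over all relaxed pairs.
- **(R2)** Minimize $J_2(x)=\int_0^bp^{**}(t,x,\dot x)\,dt$ over the solutions of $-\dot x\in A(x)+\operatorname{conv}f(t,x,U(t))$, $x(0)=x_0$.
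- **(R3)** Minimize $J(x,\lambda)$ over the relaxed pairs in which $\lambda$ is an $(N+1)$-point Young measure.

The convex hull in (R2) is closed by (C). The equivalence of the three problems comes from a finite-dimensional fact.

**Lemma 4.** *Let $S\subset\mathbb R^d$ be compact, let $q:S\to\mathbb R^n$ and $c:S\to\mathbb R$ be continuous, and let $B\subset\mathbb R^n$ be closed and convex. If $\vartheta(y)=\inf\{c(w):w\in S,\ y\in q(w)+B\}$, then*

$$\vartheta^{**}(y)=\min\{c(\mu):\mu\text{ a probability measure on }S,\ y\in q(\mu)+B\}.$$

*When finite, the minimum is attained by an $(n+1)$-point measure.*

**Proof.** Put $Z=(q,c)(S)$. The epigraph of $\vartheta$ is $Z+(B\times\mathbb R_+)$. Its convex hull $\operatorname{conv}Z+(B\times\mathbb R_+)$ is closed, being the sum of a compact set and a closed set. As $\vartheta$ is bounded below, this hull is the epigraph of $\vartheta^{**}$. The formula now follows from (C).

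A minimizing point $(q(\mu),c(\mu))$ is not interior to $\operatorname{conv}Z$, for otherwise its last coordinate could be lowered. So it lies in a supporting hyperplane $\Pi$, and hence in $\operatorname{conv}(Z\cap\Pi)$. Apply (C) in $\Pi$, which has dimension $n$. ∎

**Proposition 5.** *If hypotheses* H(A), H(U)$_1$, H(f), H(L)$_1$ *hold, then* (R1), (R2), (R3) *have the same states. For each such state,*

$$J_2(x)=\min\{J(x,\lambda):(x,\lambda)\text{ is a relaxed pair}\},$$

*and the minimum is attained by an $(N+1)$-point Young measure.*

**Proof.** Use Lemma 4 with $S=U(t)$, $q=-f(t,x(t),\cdot)$, $c=L(t,x(t),\cdot)$ and $B=-A(x(t))$. It shows that $p^{**}(t,x(t),\dot x(t))$ is the minimum of $L(t,x(t),\mu)$ subject to (3), and that $N+1$ points suffice. By (C), condition (3) can be met at time $t$ exactly when the inclusion in (R2) holds at $t$. If this is so a.e., then by (S) the minimum is measurable in $t$ and is attained by an $(N+1)$-point Young measure. ∎

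Admissibility rests on the following converse of Proposition 2.

**Proposition 6.** *If hypotheses* H(A), H(U)$_1$, H(f)$_1$, H(L)$_1$ *hold and $(x,\lambda)$ is a relaxed pair, then there are admissible pairs $(x_n,u_n)$ such that $x_n\to x$ uniformly, $u_n\rightharpoonup\bar\lambda$ and $J(x_n,u_n)\to J(x,\lambda)$.*

**Proof.** Only the means $f(t,x,\lambda)$, $\bar\lambda$ and $L(t,x,\lambda)$ enter the statement. By (C) and (S) we may therefore assume that $\lambda=\sum_{k=1}^K\gamma_k\delta_{w_k}$ is a $K$-point Young measure. Put $\sigma_0=0$ and $\sigma_k=\gamma_1+\dots+\gamma_k$. With $\{\cdot\}$ denoting the fractional part, define

$$u_n(t)=w_k(t)\qquad\text{when}\qquad\sigma_{k-1}(t)\le\{nt\}<\sigma_k(t).$$

For every measurable $\sigma:T\to[0,1]$ and every $\xi\in L^1(T)$,

$$\int_{\{nt\}<\sigma(t)}\xi(t)\,dt\to\int_0^b\sigma(t)\xi(t)\,dt.$$

Indeed, for constant $\sigma$ this is clear when $\xi$ is a step function, and it extends to all $\xi$ by density. By additivity it holds for simple $\sigma$. In general, take $\xi\ge0$ and enclose $\sigma$ between two uniformly close simple functions. Applying this to each $\sigma_k$, we get

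$$u_n\rightharpoonup\bar\lambda,\qquad L(\cdot,x,u_n)\rightharpoonup L(\cdot,x,\lambda),\qquad e_n:=f(\cdot,x,u_n)-f(\cdot,x,\lambda)\rightharpoonup0.\tag{4}$$

The primitives $E_n(t)=\int_0^te_n\,ds$ tend to $0$ pointwise. They are equicontinuous by H(f), so $\|E_n\|_\infty\to0$.

Let $x_n$ be the state generated by $u_n$, and put $z_n=x_n-x$. By (1) and H(f)$_1$,

$$\tfrac12\|z_n(t)\|^2\le\int_0^t\kappa\|z_n\|^2\,ds-\int_0^t\langle e_n,z_n\rangle\,ds.$$

Integration by parts gives

$$\Big|\int_0^t\langle e_n,z_n\rangle\,ds\Big|=\Big|\int_0^t\langle E_n(t)-E_n(s),\dot z_n(s)\rangle\,ds\Big|\le2\|E_n\|_\infty\|\dot z_n\|_1,$$

and the right-hand side tends to $0$ by Lemma 1. Gronwall's inequality now yields $x_n\to x$ uniformly.

Finally, $L(t,\cdot,\cdot)$ is uniformly continuous on compact sets, so $L(t,x_n,u_n)-L(t,x,u_n)\to0$ a.e. Dominated convergence and (4) give $J(x_n,u_n)\to J(x,\lambda)$. ∎

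**Theorem 7.** *If hypotheses* H(A), H(U)$_1$, H(f)$_1$, H(L)$_1$ *hold, then* (R1), (R2), (R3) *have solutions and have the value $m$. Their common set of states is the closure in $C(T,\mathbb R^N)$ of the set of original states.*

**Proof.** By Proposition 5 it is enough to treat (R1). By Proposition 6, every relaxed pair costs at least $m$, and its state is a limit of original states. Proposition 2, applied to a minimizing sequence, gives a relaxed pair of cost at most $m$. The costs of admissible pairs are bounded, by Lemma 1 and H(L)$_1$. So Proposition 2 also shows that every uniform limit of original states is a relaxed state. ∎

## 5. Relaxation by Γ-regularization

On $W^{1,1}(T,\mathbb R^N)\times L^1(T,\mathbb R^d)$, let $H=J$ at admissible pairs and $H=+\infty$ elsewhere. The Γ-regularization of $H$ is

$$\overline H(x,u)=\inf\Big\{\liminf_{n\to\infty}H(x_n,u_n):x_n\to x\text{ uniformly},\ u_n\rightharpoonup u\Big\}.$$

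The fourth relaxed problem is the following.

- **(R4)** Minimize $\overline H(x,u)$. Its states are those $x$ for which $\overline H(x,u)<+\infty$ for some $u$.

To compute $\overline H$, let $\mu$ range over the probability measures on $U(t)$ and set

$$L_0(t,x,u,z)=\inf\{L(t,x,\mu):\bar\mu=u,\ -z\in A(x)+f(t,x,\mu)\}.\tag{5}$$

**Proposition 8.** *If hypotheses* H(A), H(U)$_1$, H(f)$_1$, H(L)$_1$ *hold, then*

$$\begin{aligned}\overline H(x,u)&=\min\{J(x,\lambda):(x,\lambda)\text{ is a relaxed pair},\ \bar\lambda=u\}\\&=\int_0^bL_0(t,x,u,\dot x)\,dt+i_{\{x(0)=x_0\}}.\end{aligned}\tag{6}$$

**Proof.** Consider the first equality with an infimum in place of the minimum. The inequality "$\le$" is Proposition 6. The inequality "$\ge$" is Proposition 2, applied to a subsequence realizing a finite lower limit.

By (C), formula (5) minimizes the last coordinate over a closed subset of the compact set

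$$\operatorname{conv}\{(f(t,x,w),w,L(t,x,w)):w\in U(t)\}.$$

So a finite infimum is attained by an $(N+d+2)$-point measure. By (S), the function $t\mapsto L_0(t,x(t),u(t),\dot x(t))$ is measurable. It is at least $-\psi_R(t)$ for $R=\|x\|_\infty$, and it is at most $L(t,x(t),\lambda(t))$ for every competing $\lambda$.

If this function is finite a.e. and $x(0)=x_0$, then (S) gives a competing $\lambda$ with equality a.e. Otherwise no $\lambda$ competes, and both expressions in (6) equal $+\infty$. ∎

In [11] the fourth problem is posed for $f(t,x,u)=C(t,x)g(t,u)$, where $C$ is matrix-valued and $g(t,\cdot)$ is continuous. We now put (6) in the form used there. Let $\varphi(t,x,u,v)=L(t,x,u)$ if $u\in U(t)$ and $v=g(t,u)$, and let $\varphi=+\infty$ otherwise. Lemma 4, with $q(w)=(w,g(t,w))$ and $B=\{0\}$, gives its second conjugate in $(u,v)$:

$$\varphi^{**}(t,x,u,v)=\min\{L(t,x,\mu):\bar\mu=u,\ g(t,\mu)=v\}.$$

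This is finite exactly when $v$ belongs to

$$E(t,u)=\big\{v:(u,v)\in\operatorname{conv}\{(w,g(t,w)):w\in U(t)\}\big\}.\tag{7}$$

Since $f(t,x,\mu)=C(t,x)g(t,\mu)$, definition (5) becomes

$$L_0(t,x,u,z)=\inf\{\varphi^{**}(t,x,u,v):-z\in A(x)+C(t,x)v\}.$$

Let $\Delta_0$ be the set of pairs with $x(0)=x_0$ and $-\dot x\in A(x)+C(t,x)E(t,u)$ a.e. This inclusion says only that $L_0(t,x,u,\dot x)<+\infty$ a.e. Therefore (6) reads

$$\overline H(x,u)=\int_0^bL_0(t,x,u,\dot x)\,dt+i_{\Delta_0}(x,u).\tag{8}$$

**Theorem 9.** *If hypotheses* H(A), H(U)$_1$, H(f)$_1$, H(L)$_1$ *hold, then problems* (R1)–(R4) *are admissible and equivalent, in the following sense:*

(i) *Each has a solution, and each has the value $m$.*

(ii) *The set of states of each is the closure in $C(T,\mathbb R^N)$ of the set of original states.*

(iii) *They have the same optimal states. A pair $(x,u)$ solves* (R4) *if and only if $u=\bar\lambda$ for some solution $(x,\lambda)$ of* (R1).

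*If moreover $f=C(t,x)g(t,u)$ with $g(t,\cdot)$ continuous, then the functional of* (R4) *is given by* (8).

**Proof.** By Propositions 5 and 8, the four problems have the same states, and at each state they have the same least cost, which is attained. So (i), (ii) and the first part of (iii) follow from Theorem 7. The second part of (iii) follows from (6), and (8) was proved above. ∎

**Remark 2.** The hypotheses of [11: Theorems 4, 9, 11, 14, 16 and 17] imply those of Theorem 9. A function that is measurable in $t$, continuous in $u$, and Lipschitz in $x$ uniformly for $u\in U(t)$ is measurable on $\operatorname{Gr}U$ and continuous there in $(x,u)$. This covers the regularity assumed in [11] for $f$ and $L$. In the product case, [11] assumes that $C$ is Lipschitz in $x$ and of linear growth, with bounded coefficients, and that $g$ has an integrable bound. Then $f=Cg$ satisfies H(f)$_1$.

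**Remark 3.** Two points in [11: Section 5] need correction.

First, hypothesis H(L)$_2$ there requires $L(t,0,\cdot)$ to be both superlinear and bounded on the whole control space, which is impossible. Theorem 9 uses the bound only on $U(t)$ and does not use superlinearity.

Second, the printed definition of $E(t,u)$ places the condition "$\in U(t)$" on the mean $u$ rather than on the points $w$ in (7), and [11: Theorem 16] likewise asserts $u(t)\in U(t)$. Read literally, this adds the constraint $u(t)\in U(t)$ to (R4). If $U(t)$ is convex, nothing changes. The value is $m$ in any case, because the resulting functional lies between $\overline H$ and $H$. Solvability, however, can fail. Take

$$N=d=1,\quad A=0,\quad x_0=0,\quad U(t)=\{-1,1\},\quad C=1,\quad g(t,u)=u\text{ on }U(t),\quad L=|x|.$$

Then $m=0$, and the only solution of (R4) is $x=0$, $u=0\notin U(t)$. So the mean control must be allowed to range over $\operatorname{conv}U(t)$, as it does in (7).

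## References

[1] Artstein, Z.: *A note on Fatou's lemma in several dimensions.* J. Math. Econom. 6 (1979), 277–282.

[2] Berkovitz, L. D.: *Existence and lower closure theorems for abstract control problems.* SIAM J. Control 12 (1974), 27–42.

[3] Brezis, H.: *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert.* Amsterdam: North-Holland 1973.

[4] Buttazzo, G.: *Semicontinuity, Relaxation and Integral Representation in the Calculus of Variations.* Harlow: Longman 1989.

[5] Castaing, C. and M. Valadier: *Convex Analysis and Measurable Multifunctions* (Lect. Notes Math.: Vol. 580). Berlin: Springer-Verlag 1977.

[6] Cesari, L.: *Optimization – Theory and Applications.* New York: Springer-Verlag 1983.

[7] Ekeland, I. and R. Temam: *Convex Analysis and Variational Problems.* Amsterdam: North-Holland 1976.

[8] Gamkrelidze, R. V.: *Principles of Optimal Control Theory.* New York: Plenum Press 1978.

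[9] Mascolo, E. and L. Migliaccio: *Relaxation methods in control theory.* Appl. Math. Optim. 20 (1989), 97–103.

[10] Page, F. H., Jr.: *Komlós limits and Fatou's lemma in several dimensions.* Canad. Math. Bull. 34 (1991), 109–112.

[11] Papageorgiou, N. S. and F. Papalini: *Existence and relaxation for finite-dimensional optimal control problems driven by maximal monotone operators.* Z. Anal. Anwendungen 22 (2003), 863–898.

[12] Papageorgiou, N. S., Rădulescu, V. D. and D. D. Repovš: *Relaxation methods for optimal control problems.* arXiv:2005.11708 (2020).

[13] Tanaka, H.: *Stochastic differential equations with reflecting boundary condition in convex regions.* Hiroshima Math. J. 9 (1979), 163–177.

[14] Warga, J.: *Optimal Control of Differential and Functional Equations.* New York: Acad. Press 1972.
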